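# APPROXIMATE JACOBIANS AND THE EXTENSION OF MAPS: THE SOLID SETS OF MATRICES WITH A CONVERSE MEAN-VALUE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact set $\mathcal A$ of $m\times n$ matrices is an approximate Jacobian of a continuous map $F$ at every point exactly when $F(b)-F(a)\in co(\mathcal A)(b-a)$ for all $a,b$. We determine the sets for which every map satisfying this inclusion on a subset of $\mathbb R^n$ extends to one satisfying it everywhere. We assume that $n\ge2$ and that $co(\mathcal A)x$ has interior points for each $x\ne0$. Up to passage to the plenary hull, these sets are the products of factors of three types. Two correspond to the theorems of McShane and Kirszbraun. The third occurs only for $n=2$ and corresponds to an extension theorem for stochastic matrices, which we prove.

## 1. Introduction

This study arises from the calculus of approximate Jacobian and Hessian matrices of Jeyakumar and Wang [4] and Jeyakumar and Luc [3]. An approximate Jacobian is a set of matrices whose shape can be adapted to the map, and this freedom is used in [4] to sharpen the mean-value condition. We ask when that condition cannot be sharpened further. For which sets $\mathcal A$ does every collection of values that obeys it come from a map having $\mathcal A$ as an approximate Jacobian everywhere?

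Two positive answers are classical. McShane's theorem [6] covers scalar functions, and hence the componentwise approximate Jacobians of [4, Proposition 2.3]. Kirszbraun's theorem [5] covers the ball of the Euclidean operator norm. The converse results known to us concern operator norms. Grünbaum [2] treated maps of a normed plane into itself. Schönbeck [9] showed that, in dimensions at least two, a strictly convex target forces both norms to be Euclidean; see also [11]. For other sets the question arises in the worst-case analysis of algorithms, where it is known to have a negative answer for operators that are both strongly monotone and Lipschitz [8].

We answer the question for all $n\ge2$ and all $m$, provided that the sets $co(\mathcal A)x$, $x\neq0$, have interior points. No symmetry, smoothness or strict convexity is assumed. Up to products, there is exactly one extension theorem besides the two classical ones. It says that a nonexpansive map from a subset of $\ell_1^2$ to $\ell_1^d$ which preserves the sum of the coordinates extends with both properties. We have not met this theorem in the literature.

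In Section 2 we state the classification and show that certain slices of $\mathcal A$ inherit the extension property. In Section 3 we use these slices to prove necessity by induction on $m$. In Section 4 we prove sufficiency and give consequences for finite approximate Jacobians and for normed spaces.

## 2. Approximate Jacobians & the extension property

Throughout, $X=\mathbb R^n$ with $n\ge2$, and $Y$ is a real vector space of dimension $m$. Our matrices act on $X$, so they are the transposes of those in [4]. For a nonempty compact set $\mathcal A\subset L(X,Y)$ put
$$h_{\mathcal A}(x,v)=\max_{M\in\mathcal A}v(Mx),\qquad x\in X,\ v\in Y^*.$$
The set $\mathcal A$ is an approximate Jacobian of $F$ at $a$ if the upper Dini derivatives satisfy $(vF)^+(a,x)\le h_{\mathcal A}(x,v)$ for all $x$ and $v$.

DEFINITION 2.1. A map $F:E\to Y$, where $E\subset X$, is **compatible** with $\mathcal A$ if
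$$F(b)-F(a)\in co(\mathcal A)(b-a)\qquad\forall a,b\in E.\tag{2.1}$$
The set $\mathcal A$ has the **extension property** if every compatible map has a compatible extension to $X$. It is **solid** if $co(\mathcal A)x$ has interior points for every $x\ne0$.

By the mean-value theorem [4, Theorem 2.1], a continuous map having $\mathcal A$ as an approximate Jacobian everywhere is compatible. The converse is immediate. By compactness and Zorn's lemma, the extension property holds as soon as one point can be added to every nonempty finite domain.

Condition (2.1) is unchanged if $\mathcal A$ is replaced by its *plenary hull* $\{M: Mx\in co(\mathcal A)x\ \forall x\}$ (see [10]). A set equal to its plenary hull is *plenary*; it is compact and convex. We call a solid plenary set a **body**. The interior of a body is nonempty and consists of the $M$ with $Mx\in\operatorname{int}\mathcal Ax$ for all $x\ne0$. All these notions are invariant under translation of $\mathcal A$. A subset of $M+L(X,W)$ will be regarded, by translation, as a subset of $L(X,W)$.

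DEFINITION 2.2. A **simplex pair** is a body of the form
$$\{M: w_i(Me_a)\le c_{ia},\ \ i=1,\dots,m+1,\ a=1,2\},$$
where $n=2$, the *axes* $e_1,e_2$ form a basis of $X$, and the *normals* $w_i$ span $Y^*$ and have sum zero. A body is of

- **type I** if $m=1$;
- **type II** if $m\ge2$ and it is a translate of the operator-norm unit ball for some Euclidean norms on $X$ and $Y$;
- **type III** if $m\ge2$ and it is a simplex pair.

A body is **standard** if, for some decomposition $Y=Y_1\oplus\dots\oplus Y_k$, it is a product of bodies in the spaces $L(X,Y_j)$, each of one of these types. These bodies are its *factors*.

For $m=1$ a simplex pair is a parallelogram in $X^*$.

EXAMPLE 2.1. Let $\sigma$ denote the sum of the coordinates, and let $\Delta$ be the probability simplex in $\mathbb R^d$. The $d\times2$ matrices with both columns in $\Delta$ form a simplex pair with $m=d-1$. Every simplex pair has this form after a translation and linear changes of variables. The image of $x$ under this set is
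$$x_1\Delta+x_2\Delta=\{y:\ \sigma(y)=\sigma(x),\ \|y\|_1\le\|x\|_1\}.\tag{2.2}$$

THEOREM 2.1. *Let $n\ge2$. A solid compact subset of $L(X,Y)$ has the extension property if and only if its plenary hull is standard.*

We need some terms from convex analysis. The *direction* of a convex set is the subspace parallel to its affine hull. The *face direction* at a point is the direction of the smallest face containing it. A boundary point of a convex set with interior is *smooth* if its outer normals form a single ray. It is *regular* if, in addition, it lies in the relative interior of the face exposed by that ray. The normal cone at any boundary point is generated by limits of unit normals at smooth points tending to it; this is [7, Theorem 25.6] applied to a gauge.

The first proposition is a form of the three-point argument used for strictly convex norms in [9].

PROPOSITION 2.1. *Let $\mathcal A$ be plenary with the extension property, and let $Z$ be the face direction of $\mathcal Ax$ at $y$. If $z+sy\in\mathcal A(u+sx)$ for some $s=s_1<0$ and some $s=s_2>0$, then $z\in\mathcal Au+Z$.*

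PROOF. The values $F(0)=0$ and $F(u+s_ix)=z+s_iy$ are compatible. Extend them to $u$. The quotients $(F(u+s_ix)-F(u))/s_i$ lie in $\mathcal Ax$, and $y$ is a proper convex combination of them. So they lie in $y+Z$, and $F(u)\in z+Z$. ∎

For a subspace $V\subset Y$ and $M\in\mathcal A$, define the slice
$$\mathcal A[M,V]=\mathcal A\cap(M+L(X,V)).$$
Call $(M,V)$ **invariant** if every compatible $F$ for which $F-M$ takes values in $V$ has a compatible extension to $X$ of the same kind. If $\mathcal A$ is plenary, the mollifications of such an extension have their derivatives in the slice. Hence the slice has the extension property. Two-point data show that
$$\mathcal A[M,V]x=\mathcal Ax\cap(Mx+V)\qquad\forall x\in X.\tag{2.3}$$

PROPOSITION 2.2. *Let $\mathcal A$ be plenary with the extension property, $M\in\mathcal A$ and $u\ne0$. Then $(M,V)$ is invariant in each of the following cases:*

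(i) *$\mathcal A$ is solid and $V=T\cap(-T)$, where $T$ is the closed tangent cone of $\mathcal Au$ at $Mu$;*

(ii) *$Mu\in\operatorname{ri}\mathcal Au$ and $V$ is the direction of $\mathcal Au$;*

(iii) *$\mathcal A$ is solid, $Mu$ is a regular point of $\mathcal Au$, and $V$ is the face direction there.*

PROOF. Assume $M=0$. Let $F:E\to V$ be compatible, with $E$ finite and nonempty, and let $z\in X$. We constrain the value at $z$ by adding two distant points.

(i) We first note that
$$y\in\operatorname{int}T,\ d\in X\quad\Longrightarrow\quad y\in\mathcal A(Ru+d)\ \text{ for all large }R.\tag{2.4}$$
Indeed, $\tau y\in\operatorname{int}\mathcal Au$ for some $\tau>0$. For large $R$, the set $\mathcal A(u+d/R)$ therefore contains $\tau y$ and $0$, and hence $y/R$.

Fix $y_0\in\operatorname{int}\mathcal Au$ and $\epsilon>0$. By (2.4), we may add the values $F(z\pm Ru)=\pm\epsilon y_0$ for large $R$. Any compatible value at $z$ then satisfies $\epsilon y_0\pm F(z)\in T$. A cluster point as $\epsilon\to0$ is a compatible value in $V$.

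(ii) Suppose first that $\mathcal A[0,V]u$ is a neighbourhood of $0$ in $V$. We may then add $F(z\pm Ru)=0$ for large $R$. Any compatible value at $z$ lies in $R\mathcal Au\subset V$, so $(0,V)$ is invariant.

We verify the supposition when $0\in\operatorname{ri}\mathcal A$. Let $\pm y\in\mathcal Au$. Extend the compatible map $tu\mapsto|t|y$ to $X$, and mollify it to obtain $G$. Since $DG(\cdot)u\in V$, the map $G$ is invariant modulo $V$ under translations along $u$. Hence
$$N_R=\frac1R\int_0^R\big(DG(tu)-DG(-tu)\big)\,dt\ \in\ \operatorname{span}\mathcal A\cap L(X,V).$$
Moreover $N_Ru\to2y$. Thus $N\mapsto Nu$ maps this space onto $V$, as required.

By (2.3) we now have $\mathcal A[M',V]u=\mathcal Au$ for all $M'\in\operatorname{ri}\mathcal A$. By compactness this holds for all $M'\in\mathcal A$, which gives the supposition in general.

(iii) Let $v$ be the normal. Apply (i), and then apply (ii) to $\mathcal A[0,\ker v]$. ∎

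In case (iii), (2.3) and the boundedness of $\mathcal A$ give $\rho>0$, depending only on $\mathcal A$, $u$ and $Mu$, such that
$$Mx+z\in\mathcal Ax\qquad\text{whenever } |x-u|\le\rho,\ z\in V,\ |z|\le\rho.\tag{2.5}$$

## 3. Necessary conditions for extension

THEOREM 3.1. *Every body with the extension property is standard.*

The case $m=1$ is trivial. For the rest of this section we fix a body $\mathcal A$ with the extension property and $m\ge2$, and we assume the theorem for smaller $m$. Write $K(x)=\mathcal Ax$ and $h=h_{\mathcal A}$.

DEFINITION 3.1. A **contact** is a pair $(M,u)$ such that $Mu$ is a regular point of $K(u)$ and $Mx\in\operatorname{int}K(x)$ for all $x\notin\mathbb Ru$. Its *normal* is the outer normal at $Mu$. Its **residue** is $\mathcal C=\mathcal A[M,W]$, where $W$ is the face direction at $Mu$.

If $W\ne0$, Proposition 2.2 and (2.3) show that $\mathcal C$ is a body in $L(X,W)$ with the extension property. It is therefore standard. We begin with the case in which $W=0$ at every contact.

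LEMMA 3.1. *If every residue is a point, then $K(u)$ is strictly convex for all $u\ne0$.*

PROOF. Let $M_j$ be a smooth boundary point of $\mathcal A$. For some unit vector $u_j$, the point $M_ju_j$ is on the boundary of $K(u_j)$, with a unit normal $v_j$. The normal of $\mathcal A$ at $M_j$ is thus $v_j\otimes u_j:M\mapsto v_j(Mu_j)$. A relative interior point of the face of $\mathcal A$ exposed by this functional is again smooth, and so forms a contact with $u_j$. Hence $v_j$ exposes a single point of $K(u_j)$. Proposition 2.2(i) and (2.3) give
$$\operatorname{diam}\{y\in K(x):v_j(y)=v_j(M_jx)\}\le(\operatorname{diam}\mathcal A)\,|x-u_j|.\tag{3.1}$$

Suppose that $Mu$, with $M\in\mathcal A$, is the midpoint of a segment in the boundary of $K(u)$, and let $v$ be a normal there. Let $\mathcal B$ be the slice in Proposition 2.2(i). Then $\mathcal Bu$ contains the segment. Translate so that $0\in\operatorname{ri}\mathcal B$.

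The functional $v\otimes u$ is a sum of elements of extreme rays of the normal cone of $\mathcal A$ at $0$. Each such ray is generated by a limit $v'\otimes u'$ of normals $v_j\otimes u_j$ at smooth points $M_j\to0$. Since $u$ is in the span of these $u'$, one of them has $\mathcal Bu'\ne\{0\}$. The corresponding $v'$ vanishes on $\mathcal Bu'$. By Proposition 2.2(ii), there is $N$ with
$$\pm N\in\mathcal B,\qquad v'\circ N=0,\qquad Nu'\ne0.$$
By extremality, $u'$ is not interior to the cone $\{x:h(x,v')=0\}$. Also $h(-u',v')>0$. So there are points $x$ arbitrarily near $u'$ for which $\ker v'$ meets $\operatorname{int}K(x)$. For such $x$, the sections in (3.1) converge to $K(x)\cap\ker v'$, which contains $\pm Nx$. Letting $x\to u'$ gives $Nu'=0$, a contradiction. ∎

The next proof adapts the classical fact that a doubly ruled surface is a quadric.

LEMMA 3.2. *If every $K(u)$, $u\ne0$, is strictly convex, then $\mathcal A$ is of type II.*

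PROOF. Translate so that $0\in\operatorname{int}\mathcal A$, and suppose first that $n=2$. Let $u\ne0$, $v\ne0$, and let $e$ maximize $v$ on $K(u)$. We claim that there is $p\in X^*$ with $p(u)=v(e)$ such that
$$y\in K(x),\ v(y)<p(x)\quad\Longrightarrow\quad y+te\in K(x+tu)\quad\forall t\ge0.\tag{3.2}$$
If $e$ is smooth, take $p=v\circ M$, where $M\in\mathcal A$ and $Mu=e$. The conclusion holds for large $t$ by (2.4) applied to $\mathcal A-M$, and then for all $t\ge0$ by Proposition 2.1. Property (3.2) is preserved under limits of $(e,v,p)$, and under positive combinations of pairs $(v,p)$ with the same $e$. The claim follows.

Put $S(x)=\{y\in K(x):v(y)=p(x)\}$. If $S(x)$ meets $\operatorname{int}K(x)$, then (3.2) at $\pm x$ and a passage to the limit give $S(x)+te\subset S(x+tu)$ for all real $t$. This applies to $x_0\neq0$ with $p(x_0)=0$. By strict convexity it then applies to every $x_0+tu$. Hence
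$$S(sx_0+tu)=sS(x_0)+te\qquad\forall s,t\in\mathbb R.$$
In particular $S(x)$ is never empty. So $p$ belongs to the planar convex body $B=\{v\circ M:M\in\mathcal A\}$, and it maximizes $p(u)$ there.

Fix $v$ and a functional $w$ independent of it, and choose $p=p_u$ for each unit vector $u$. The interval $w(S(x))$ has endpoints $q_u^\pm(x)$, where $q^\pm_u\in X^*$ and $q_u^+-q_u^-$ is a positive multiple of $\det(u,\cdot)$.

The functional $p_u-p_{u'}$ is nonnegative at $u$ and nonpositive at $u'$. So it vanishes at some $x\ne0$ with $\det(u,x)\det(u',x)\le0$. The two sections of $K(x)$ coincide, which gives $q_u^+(x)=q_{u'}^-(x)$. Therefore
$$\det(p_u-p_{u'},\ q_u^+-q_{u'}^-)=0\qquad\forall u,u'.\tag{3.3}$$

Let $D^\pm\subset\mathbb R^4$ be the directions of the affine hulls of the sets $\{(p_u,q_u^\pm)\}$. By (3.3), they are orthogonal for the nondegenerate form $\det(p,q')+\det(p',q)$. Each projects onto $X^*$, since the $p_u$ include all exposed points of $B$. Hence $D^\pm$ are the graphs of linear maps $R^\pm$, and orthogonality gives $R^++R^-=(\operatorname{tr}R^+)I$.

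The affine map $p_u\mapsto q_u^+-q_u^-$ takes values on every open ray, so it is invertible. After translating $\mathcal A$ and subtracting a multiple of $v$ from $w$, we therefore have $q_u^\pm=\pm Rp_u$, where $R$ is traceless and invertible. The $p_u$ now meet every open ray, and (3.3) says that $\det(p_u,Rp_u)$ is constant. So the $p_u$ fill an ellipse. Choose coordinates in $X$ that make it the unit circle, and rescale $w$. Then $R$ is a rotation through a right angle, and the image of $K(x)$ under $(v,w)$ is the disc of radius $|x|$.

For general $n$, the extension property passes to planes in $X$. So on each product of a plane in $X$ and a plane in $Y^*$, the function $h$ is a bilinear form plus a product of Euclidean norms. It follows that the odd part of $h$ in $v$ is bilinear. The even part is a product $\|x\|\,\|v\|$ of norms obeying the parallelogram law. Thus $\mathcal A$ is of type II. ∎

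In what follows, $(M,u)$ is a contact with normal $v$, face direction $W\ne0$ and residue $\mathcal C$.

LEMMA 3.3. *Let $x\notin\mathbb Ru$, and let $y$ be a regular point of $\mathcal Cx$ with normal $w\in W^*$.*

(i) *The point $y$ is regular in $K(x)$, and its face direction $Z$ there satisfies $Z+W=Y$. There is exactly one extension $\tilde w\in Y^*$ of $w$ with $h(x,\tilde w)=h_{\mathcal C}(x,\tilde w)$. We call it the **lift** of $w$ at $x$.*

(ii) *If $y=Nx$ for a contact $(N,x)$ of $\mathcal C$, then $\mathcal C'=\mathcal A[N,Z]$ is the residue of a contact $(N',x)$ of $\mathcal A$. We call it a **neighbour** of $\mathcal C$. The pair $(N,u)$ is a contact of $\mathcal C'$. Its residue in $\mathcal C'$ and the residue of $(N,x)$ in $\mathcal C$ both equal $\mathcal C\cap\mathcal C'$.*

(iii) *Suppose that $x$ runs over a segment missing $\mathbb Ru$, and that $\mathcal Cx$ has a regular point $y(x)$, continuous in $x$, with a fixed normal $w$. Then the lift of $w$ is constant.*

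PROOF. Assume $M=0$.

(i) Fix a small $\epsilon>0$. The points $\pm\epsilon y$ are interior, relative to $W$, to $\mathcal C(u\pm\epsilon x)=K(u\pm\epsilon x)\cap W$. As $0\in\operatorname{int}K(u\pm\epsilon x)$, they are interior to $K(u\pm\epsilon x)$. So $z\pm\epsilon y\in K(u\pm\epsilon x)$ for all small $z\in Y$. Proposition 2.1 gives $z\in K(u)+Z$, whence $Z\not\subset\ker v$. For small $z\in\ker v$, the same proposition applied to $\mathcal A[0,\ker v]$ gives $z\in W+Z$. Thus $Z+W=Y$.

Normals of $K(x)$ at $y$ vanish on $Z$ and restrict to multiples of $w$. So $y$ is smooth, and the lift exists and is unique. The face exposed by $\tilde w$ and the smallest face containing $y$ have the same intersection with $W$, and both project onto neighbourhoods of $0$ in $Y/W$. They therefore have the same dimension and coincide.

(ii) We have $Nx'\in\operatorname{int}K(x')$ for $x'\notin\mathbb Ru\cup\mathbb Rx$. The point $Nu$ is regular in $K(u)$ with normal $v$. Since $Z\not\subset\ker v$, the section $\mathcal C'u=K(u)\cap(Nu+Z)$ meets $\operatorname{int}K(u)$. Hence any $N'\in\operatorname{ri}\mathcal C'$ will do, and $(N,u)$ is a contact of $\mathcal C'$. Both residues are $\mathcal A[N,Z\cap W]$.

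(iii) Let $x_k\to x$ in the segment, with lifts $\tilde w_k$ and $\tilde w$. Choose $N_k\in\mathcal C$ with $N_kx_k=y(x_k)$, and pass to a subsequence along which $N_k\to N$. The difference $\tilde w_k-\tilde w$ vanishes on $W$ and equals $\tilde w_k$ on $Z$. Also $\tilde w_k$ is maximal on $K(x_k)$ at $N_kx_k$. So (2.5), applied at $Nx$, gives $c>0$ with
$$c\,|\tilde w_k-\tilde w|\le\tilde w_k((N_k-N)x_k)=w((N_k-N)x_k)\le w\big((N_k-N)(x_k-x)\big).$$
The last term is $o(|x_k-x|)$. Thus the lift has derivative zero at every point of the segment. ∎

DEFINITION 3.2. A factor $\mathcal C_1$ of $\mathcal C$, with target space $W_1$, is **ordinary** if the coordinate projection $W\to W_1$ extends to a linear map $\pi:Y\to W_1$ with $\pi\mathcal A=\pi\mathcal C$. Otherwise it is **exceptional**.

A convex body is cut out by the supporting half-spaces at its regular points. So the condition on $\pi$ says that $w\circ\pi$ is the lift of $w$ whenever $x\notin\mathbb Ru$ and $w$ is the normal at a regular point of $\mathcal C_1x$. In particular $\pi$ is unique.

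EXAMPLE 3.1. In a standard body, a contact consists of a contact of one factor and interior points of the others. The contact normals of a factor span its dual space and cannot be divided into two nonempty sets with independent spans. Hence the factors are uniquely determined.

The factors not carrying the contact are ordinary factors of the residue. If the contact lies in a factor of type I or II, the residue has no further factor.

Suppose that it lies in a factor of type III with normals $f_0,\dots,f_{r+1}$. After relabelling, rescaling and possibly reversing the signs of all axes and normals, we have $u=e_1$ and $v=f_0$. The residue then has one further factor. This is a simplex pair with axes $e_1,e_2$, whose normals are the restrictions of $f_1,\dots,f_{r+1}$. Their lifts at $e_2$ are the $f_i$, with sum $-f_0\ne0$. So this factor is exceptional.

LEMMA 3.4. *Factors of $\mathcal C$ of type II are ordinary. If $n\ge3$, all factors of $\mathcal C$ are ordinary.*

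PROOF. The lift of $-w$ at $-x$ is minus the lift of $w$ at $x$. For types I and II, Lemma 3.3(iii) shows that lifts are constant on each component of $X\setminus\mathbb Ru$. This settles type I when $n\ge3$.

For type II, translate so that $0\in\operatorname{ri}\mathcal C$ and the factor is centred at $0$. For a unit vector $e\in W_1$, let $\tilde w(x,e)$ be the lift of $\langle e,\cdot\rangle$ at $x$. Let $Z$ be the face direction of $K(x)$ at $|x|e$, so that $Y=Z\oplus W_1$.

For $e'$ near $e$, choose $x'$ with $|x'|=|x|$, making the same angle with $x$ as $e'$ makes with $e$. Some $N$ in the factor has $Nx=|x|e$ and $Nx'=|x|e'$. By (2.5), the functional $\tilde w(x,e')=\tilde w(x',e')$ vanishes on $Z$. So $\tilde w(x,\cdot)$ is locally the restriction of a linear map. As the sphere is connected, it is globally so. The same linear map serves at $-x$. ∎

At a contact lying in an ordinary factor of type I or II, the space $Z$ of Lemma 3.3 equals $\ker\pi$. Indeed, $\pi Nx$ is an extreme point of $\pi K(x)$, so $Z\subset\ker\pi$, and the dimensions agree.

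LEMMA 3.5. *Suppose that some residue $\mathcal C$ is not a point, and that no residue has an exceptional factor. Then $\mathcal A$ is standard.*

PROOF. Let $\mathcal C'$ be a neighbour of $\mathcal C$, with face direction $Z$. Adding the projections of its factors gives a projection $\pi'$ of $Y$ onto $Z$ with $\pi'\mathcal A=\pi'\mathcal C'$. On each coset of $Z$, the map $\pi'$ is a translation.

Let $\mathcal C_1$ be a factor of $\mathcal C$, with projection $\pi$. Suppose that it is of type III, with an axis $e_2\notin\mathbb Ru$, and take $\mathcal C'$ from a contact $(N,e_2)$ in this factor. Every section of $K(e_1)$ parallel to $Z$ then lies in a translate of $\mathcal C'e_1$. Applying $\pi$, we find that a facet of the simplex $\mathcal C_1e_1$ lies in a translate of a smaller parallel section. This is impossible.

So $\mathcal C_1$ is of type I or II. Put $Z=\ker\pi$ and consider the fibres
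$$\mathcal A_P=\{N\in\mathcal A:\pi N=P\},\qquad P\in\pi\mathcal A.$$
Call $P$ *special* if $(P,x)$ is a contact of $\pi\mathcal A$ for some $x\notin\mathbb Ru$. The special points have closed convex hull $\pi\mathcal A$, and their fibres are neighbours of $\mathcal C$. Hence every fibre lies in a translate of each special fibre. In particular, the special fibres are translates of one another. By convexity and compactness, every fibre also contains a translate of them.

Take $\pi'$ from one special fibre. It follows that $\pi'\mathcal A_P=\pi'\mathcal A$ for all $P$. So $(\pi,\pi')$ identifies $\mathcal A$ with $\pi\mathcal A\times\pi'\mathcal A$. Both of these bodies inherit the extension property, and both are standard by induction. ∎

It remains to study exceptional factors. By Lemma 3.4, we may now assume $n=2$. Lemma 3.3(iii) and continuity give
$$h(u,f)=h_{\mathcal C}(u,f)\tag{3.4}$$
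in two situations. In the first, $f$ is a lift belonging to a factor of type I, and then the same equality holds at $-u$. In the second, $f$ is the lift at $e_2$ of a normal of a simplex pair with axes $u,e_2$; here one uses the directions $e_2+su$, $s\ge0$.

LEMMA 3.6. *Let $\mathcal C_1$ be an exceptional factor of $\mathcal C$, and let $r=\dim W_1$.*

(i) *The space $W$ is a hyperplane, and $\mathcal C_1$ is a simplex pair with axes $e_1=u$ and $e_2$. The lifts $f_1,\dots,f_{r+1}$ of its normals at $e_2$ are such that $f_0=-\sum_{i\ge1}f_i$ is a positive multiple of $v$.*

(ii) *Put $\Theta=\{t\in\mathbb R^{r+2}:\sum t_i=0,\ t_i\le h(u,f_i)\}$. If $\mathcal C'$ is a neighbour arising from another factor of $\mathcal C$, then $(f_0,\dots,f_{r+1})$ maps $\mathcal C'u$ onto $\Theta$. If $r=1$, it maps $K(u)$ onto $\Theta$.*

PROOF. *Case 1: $\dim W=1$ and $m=2$.* On an open half-plane $H$ bounded by $\mathbb Ru$, the normals $\pm w$ have constant lifts $f_1,f_2$. On $-H$ the lifts are $-f_2,-f_1$. Since the factor is exceptional, $f_1+f_2$ is a nonzero multiple of $v$. Choose $H$ so that $f_0=-f_1-f_2$ is a positive multiple. By (3.4), $K(u)$ lies in a triangle with normals $f_0,f_1,f_2$ and base $\mathcal Cu$. Thus the data $(u,H;f_0;f_1,f_2)$ have the following properties.

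(a) For $x\in H$, the set $K(x)$ has edges with normals $f_1$ and $f_2$.

(b) For $i=1,2$, the functional $f_i$ has the same range on $K(u)$ as on its edge with normal $f_0$, and $K(u)$ has no edge with normal $-f_i$.

Take a contact $(N,x)$ of $\mathcal C$ with $x\in H$ and lift $f_1$. The numbers $t=f_1(Nu)$ so obtained are dense in $f_1(K(u))$. For the corresponding neighbour, the lifts at $u$ are the normals at the ends of the chord $K(u)\cap\{f_1=t\}$. These are $f_0$ and $g=-f_0-\lambda f_1$, where $\lambda$ is the derivative in $t$ of the $f_0$-length of the chord. This length is concave and vanishes at the least value of $t$. So some of these contacts have $\lambda>0$. For them the neighbour is exceptional, with data $(x,H';\lambda f_1;f_0,g)$, where $u\in H'$.

In the same way, $f_2$ yields data $(\hat x,\hat H';\mu f_2;f_0,\hat g)$ with $\hat x\in H$ and $u\in\hat H'$. By (b), $K(-\hat x)$ has no edge with normal $f_0$, so (a) gives $-\hat x\notin H'$. Likewise $-x\notin\hat H'$. Hence $x$ and $\hat x$ lie on one ray, generated by $e_2$, say. By (b), the edges of $K(e_2)$ with normals $f_1,f_2$ both have full $f_0$-range, and there is no edge with normal $-f_0$. We have proved:

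(c) All contacts with $\lambda>0$ or $\mu>0$ lie over the same direction $e_2$, and $K(e_2)$ is a triangle with normals $f_0,f_1,f_2$.

Now apply (c) to the data $(x,H';\lambda f_1;f_0,g)$. The contact $(N,u)$ has neighbour $\mathcal C$, and its coefficient is positive because $f_2=-f_1-f_0$. So $K(u)$ is a triangle with normals $f_0,f_1,g$. It also has normals $f_0,f_2,\hat g$. Its normals are therefore $f_0,f_1,f_2$, which gives (ii).

It follows that $\lambda=\mu=1$ at all contacts over $H$. By (c), the planar body $\mathcal C$ has only the normals $\pm u,\pm e_2$ at its smooth points. So it is the required parallelogram.

*Case 2: $\dim W=1$ and $m\ge3$.* We show that this case does not occur. Let $f_1,f_2$ be the lifts of $\pm w$ on a half-plane $H$. Then $\zeta=f_1+f_2$ is nonzero and vanishes on $W$. Evaluating at the end of $\mathcal Cu$ where $f_1$ is greatest, we obtain from (3.4)
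$$\zeta=h(u,f_1)-h(-u,f_2)\quad\text{on }\mathcal Cu.\tag{3.5}$$
Take a contact $(N,x)$ of $\mathcal C$ with $x\in H$, and its neighbour $\mathcal C'=\mathcal A[N,Z]$. Here $\dim Z\ge2$, and the contact $(N,u)$ of $\mathcal C'$ has a point as residue. So $\mathcal C'$ is of type II, and is ordinary.

Every contact $(N',u)$ of $\mathcal C'$ therefore gives a residue $\mathcal A[N',W]$. For $N'$ near $N$, the chord $K(x)\cap(N'x+W)$ ends in the relative interiors of the same two facets as $\mathcal Cx$. So its lifts are again $f_1,f_2$, and (3.5) holds at $N'u$. These points fill an open part of an ellipsoid in $Nu+Z$. Hence $\zeta$ vanishes on $Z$ as well as on $W$, a contradiction.

*Case 3: $\mathcal C$ has another factor.* Let $\mathcal C'=\mathcal A[N,Z]$ be any neighbour arising from such a factor. Then $\mathcal C_1$ is a factor of $\mathcal C\cap\mathcal C'$. Its lifts to $\mathcal C'$ are the restrictions to $Z$ of its lifts to $\mathcal A$. Since $Z+W=Y$, it remains exceptional in the standard body $\mathcal C'$. Example 3.1 shows that $W\cap Z$ is a hyperplane of $Z$, and it gives the stated form of $\mathcal C_1$. It also gives the relation between $f_0$ and $v$ on $Z$, and that relation is trivial on $W$. Finally, (ii) follows from the same example and (3.4).

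*Case 4: $\mathcal C=\mathcal C_1$ is of type III.* Let its axes be $a_1,a_2$ and its normals $w_j$. Since it is exceptional, one of the following holds; here we use (3.4) if an axis lies in $\mathbb Ru$.

- The lifts of the $w_j$ at some axis $a_2\notin\mathbb Ru$ have nonzero sum.
- Neither axis lies in $\mathbb Ru$, and some $w_j$ has different lifts at the two axes.

Take a neighbour $\mathcal C'$ from a contact $(N,a_2)$ with normal $w_i$, where $i\ne j$ in the second alternative. Since $Z+W=Y$, the simplex pair $\mathcal C\cap\mathcal C'$ is exceptional in $\mathcal C'$. By Example 3.1, $W$ is a hyperplane and $a_1\in\mathbb Ru$. So the first alternative holds, and we may take $a_1=\pm u$.

Reverse the signs of all axes and normals, if necessary, so that $f_0$ is a positive multiple of $v$. Every such $\mathcal C'$ is then a simplex pair with axes $u,a_2$ and normals $f_j$, $j\ne i$. It remains to exclude $a_1=-u$.

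If $r\ge3$, the simplex $(\mathcal C\cap\mathcal C')u$ has dimension at least two. It cannot have both the $w_j$ and the $-w_j$, $j\neq i$, as its facet normals.

If $r=2$ and $a_1=-u$, rescale the $f_j$ and add constants to them so that
$$\textstyle\sum_{j=0}^3f_j=1,\qquad \mathcal Cu=\{f_0=0,\ f_1,f_2,f_3\ge0\}.$$
The form of the neighbours shows that, for $0<t<1$ and $\{i,j,k\}=\{1,2,3\}$, the section $K(u)\cap\{f_i=t\}$ is given by $f_0\le0$ and $f_j,f_k\le1-t$. Letting $t\to0$, we see that $K(u)$ contains the points with coordinates $(-1,0,1,1)$ and $(-1,1,0,1)$. Their midpoint has $f_1=\frac12$ and $f_3=1$, a contradiction. ∎

LEMMA 3.7. *If some residue $\mathcal C$ has an exceptional factor $\mathcal C_1$, then $\mathcal A$ is standard.*

PROOF. We use the notation of Lemma 3.6. Suppose first that $\mathcal C$ has a second exceptional factor, with lifts $g_j$ scaled so that $f_0+\sum g_j=0$. The least value of $g_1$ on $\mathcal Cu$ is
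$$t_0=-h(u,f_0)-\sum_{j\ge2}h(u,g_j).$$
For $t$ slightly larger than $t_0$, the section $K(u)\cap\{g_1=t\}$ has $f_0$-width at most $t-t_0$. But it equals $\mathcal C'u$ for a neighbour arising from the second factor. By Lemma 3.6(ii), its $f_0$-width is a positive constant, a contradiction.

So the other factors are ordinary. Let $\mathcal D$ be their product and $\pi$ the sum of their projections, with $\pi=0$ if there are none. Then
$$\mathcal S=\{N:\ \pi N\in\pi\mathcal A,\ \ f_i(Ne_a)\le h(e_a,f_i),\ \ 0\le i\le r+1,\ a=1,2\}$$
is the product of $\mathcal D$ and a body of type III. It contains $\mathcal A$, and we prove equality.

Take a contact $(N,e_2)$ of $\mathcal C$ with lift $f_1$, and its neighbour $\mathcal C'=\mathcal A[N,Z]$, where $Z=\ker f_1$. The factors of $\mathcal D$ are ordinary for the contact $(N,e_1)$ of $\mathcal C'$. By Example 3.1, $\mathcal C'=\Sigma\times\mathcal D$, where $\Sigma$ is a single factor and $\pi|_Z$ is the projection to $\mathcal D$. Moreover
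$$h_{\mathcal C'}(e_1,f_j)=h(e_1,f_j)\qquad\forall j\ne1.\tag{3.6}$$
For $j=0$ this is clear. For $j\ge2$ it follows from (3.4) if $r\ge2$, and from Lemma 3.6(ii) if $r=1$.

We claim that $\Sigma$ is a simplex pair with axes $e_1,e_2$ and normals $f_j$, $j\ne1$. If $r\ge2$, this follows from Example 3.1, because $\sum_{j\ge2}f_j=-f_0\neq0$ on $Z$. If $r=1$, then $\Sigma$ is of type I. By (3.6) its lifts at $e_1$ are $f_0,f_2$, so it is exceptional. By Lemma 3.6 it is a parallelogram with an axis $e_2$. Its other axis is $\pm e_1$, since $(N,e_1)$ is a contact. This proves the claim.

Applying (3.4) to $\mathcal C'$, we see that (3.6) also holds at $e_2$. Hence $\mathcal C'=\mathcal S[N,\ker f_1]$. As $N$ varies, $f_1(Ne_1)$ takes every interior value of $f_1(\mathcal Se_1)$. So $\mathcal A$ contains the face of $\mathcal S$ on which $f_1(Ne_2)$ is maximal. Likewise it contains the face on which $f_2(Ne_2)$ is maximal. The convex hull of these two faces is $\mathcal S$. ∎

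PROOF OF THEOREM 3.1. If every residue is a point, apply Lemmas 3.1 and 3.2. Otherwise apply Lemma 3.5 or Lemma 3.7. ∎

## 4. Sufficient conditions for extension

We now show that the third type has the extension property. The link between nonexpansive and order-preserving maps used below is that of Crandall and Tartar [1].

THEOREM 4.1. *Let $E\subset\mathbb R^2$, and let $F:E\to\mathbb R^d$ satisfy*
$$\sigma(F(a))=\sigma(a),\qquad\|F(a)-F(b)\|_1\le\|a-b\|_1\qquad\forall a,b\in E.$$
*Then $F$ extends to $\mathbb R^2$ with both properties.*

PROOF. Order vectors coordinatewise and write $|z|_+=\sigma(z\vee0)$. Given the first condition, the second is equivalent to
$$|F(a)-F(b)|_+\le|a-b|_+.$$
In particular $F$ preserves order. For every nonempty finite $S\subset E$ we claim that
$$\sigma(\sup F(S))\le\sigma(\sup S),\qquad\sigma(\inf F(S))\ge\sigma(\inf S).\tag{4.1}$$
List the maximal elements $a^1,\dots,a^k$ of $S$ with increasing first coordinates, and hence decreasing second coordinates. Then
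$$\sup F(S)\le F(a^1)+\sum_j\big(F(a^{j+1})-F(a^j)\big)\vee0.$$
The coordinate sum on the right is at most $\sigma(a^1)+a^k_1-a^1_1=\sigma(\sup S)$. The second inequality is symmetric.

It suffices to treat finite $E$ and to extend $F$ to a finite rectangular grid containing $E$. We add the missing points row by row, from the top. Let $D$ be the current domain and $z$ the next point. Put
$$l=\sup\{F(a):a\in D,\ a\le z\},\qquad b=\inf\{F(a):a\in D,\ a\ge z\},$$
with infinite coordinates if a set is empty. Then $l\le b$, and (4.1) gives $\sigma(l)\le\sigma(z)\le\sigma(b)$.

Suppose that the closed rectangle spanned by $z$ and $a\in D$ contains another point of $D$. By the triangle inequality, the constraint from $a$ follows from the constraint from that nearer point, so we may disregard $a$. This removes all points with $a_1<z_1$ and $a_2>z_2$, since the higher rows are complete. Let $\Gamma$ be the set of remaining points $c$ with $c_1>z_1$ and $c_2<z_2$. Of two incomparable points in this quadrant, one lies in the rectangle of the other. So $\Gamma$ is a chain, and so is $F(\Gamma)$.

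Choose a continuous nondecreasing path $\gamma:\mathbb R\to\mathbb R^d$ through $F(\Gamma)$, each coordinate of which runs from $-\infty$ to $\infty$. By continuity there is $t$ such that
$$y=(\gamma(t)\vee l)\wedge b\quad\text{satisfies}\quad\sigma(y)=\sigma(z).$$
Since $l\le y\le b$, the constraints from points comparable with $z$ hold. Let $c\in\Gamma$. If $\gamma(t)\le F(c)$, then $y\le F(c)\vee l$, and (4.1) gives
$$|y-F(c)|_+\le\sigma(F(c)\vee l)-\sigma(c)\le\sigma(c\vee z)-\sigma(c)=|z-c|_+.$$
If $\gamma(t)\ge F(c)$, then $y\ge F(c)\wedge b$, and similarly $|F(c)-y|_+\le|c-z|_+$. In either case $\|y-F(c)\|_1\le\|z-c\|_1$. We may therefore put $F(z)=y$. ∎

PROOF OF THEOREM 2.1. Necessity is Theorem 3.1. For sufficiency it is enough to consider one factor. For type I, use McShane's formula $x\mapsto\inf_{a\in E}\big(F(a)+h_{\mathcal A}(x-a,1)\big)$. For type II, use Kirszbraun's theorem [5]: a nonexpansive map from a subset of one Euclidean space to another has a nonexpansive extension to the whole space. For type III, use (2.2) and Theorem 4.1. ∎

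COROLLARY 4.1. *Let $n\ge3$, and let $\mathcal A$ be finite and solid. Then $\mathcal A$ has the extension property if and only if, in some basis of $Y$, its plenary hull consists of all matrices whose $i$th row lies in a given polytope $B_i$, $i=1,\dots,m$.*

PROOF. The sets $co(\mathcal A)x$ are polytopes, which excludes type II. Type III requires $n=2$. ∎

So, for finite solid sets in three or more variables, only the componentwise construction of [4, Proposition 2.3] yields an exact mean-value condition. In particular, Theorem 4.1 has no analogue on $\mathbb R^n$ when $n\ge3$ and $d\ge3$.

COROLLARY 4.2. *Let $X,Y$ be finite-dimensional real normed spaces with $\dim X\ge2$. All nonexpansive maps from subsets of $X$ to $Y$ have nonexpansive extensions to $X$ if and only if either $Y$ is isometric to $\ell_\infty^m$, or $X$ is Euclidean and $Y$ is an $\ell_\infty$-sum of Euclidean spaces.*

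PROOF. Apply Theorem 2.1 to the operator-norm ball, for which $\mathcal Ax$ is $\|x\|$ times the unit ball of $Y$. Central symmetry excludes type III. A factor of type II forces the norm of $X$ to be Euclidean. ∎

Both hypotheses of Theorem 2.1 are needed. For any compact convex $K\subset Y$ and any $\ell\in X^*$, the set of maps $x\mapsto\ell(x)y$, $y\in K$, has the extension property, by linear interpolation in $\ell$. For $n=1$ this covers every compact convex set, and for $n\ge2$ these sets are not solid. We have not classified the sets that fail to be solid.

## References

[1] M. G. Crandall and L. Tartar, 'Some relations between nonexpansive and order preserving mappings', *Proc. Amer. Math. Soc.* **78** (1980) 385–390.

[2] B. Grünbaum, 'On a theorem of Kirszbraun', *Bull. Res. Council Israel Sect. F* **7** (1958) 129–132.

[3] V. Jeyakumar and D. T. Luc, 'Approximate Jacobian matrices for nonsmooth continuous maps and $C^1$-optimization', *SIAM J. Control Optim.* **36** (1998) 1815–1832.

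[4] V. Jeyakumar and X. Wang, 'Approximate Hessian matrices and second-order optimality conditions for nonlinear programming problems with $C^1$-data', *J. Austral. Math. Soc. Ser. B* **40** (1999) 403–420.

[5] M. D. Kirszbraun, 'Über die zusammenziehende und Lipschitzsche Transformationen', *Fund. Math.* **22** (1934) 77–108.

[6] E. J. McShane, 'Extension of range of functions', *Bull. Amer. Math. Soc.* **40** (1934) 837–842.

[7] R. T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[8] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, 'Operator splitting performance estimation: tight contraction factors and optimal parameter selection', *SIAM J. Optim.* **30** (2020) 2251–2271.

[9] S. O. Schönbeck, 'Extension of nonlinear contractions', *Bull. Amer. Math. Soc.* **72** (1966) 99–101.

[10] T. H. Sweetser, 'A minimal set-valued strong derivative for vector-valued Lipschitz functions', *J. Optim. Theory Appl.* **23** (1977) 549–562.

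[11] J. H. Wells and L. R. Williams, *Embeddings and extensions in analysis* (Springer, New York, 1975).
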